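# Designing Replications for Linear Regression with Shuffled Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

How accurate can shuffled linear regression be if we choose which inputs go into each replication? We answer this question up to constant factors for $d$ bounded features and $R$ replications, at every signal-to-noise ratio. With $n$ labels and noise level $\sigma$, the best worst-case error is of order $\sigma n^{-1/(2K)}$. Here $K=2d-1$ if a pool of inputs is split at random, $K=2\lceil d/R\rceil-1$ if the replications are designed deterministically, and $K=\lceil d/R\rceil$ if the design may be randomized. Adapting each replication to the earlier labels gives no further gain in rate. At high noise and large $d/R$, randomization thus reduces the required sample size to nearly its square root, an effect that is absent from ordinary regression. The obstruction for deterministic designs is topological. All of the rates are attained by explicit self-moment estimators.

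## 1 Introduction

Many instruments report the values measured on a population without saying which member produced which value. Abid, Poon and Zou [1] proposed fitting a linear model to such data by matching the *self-moments* of the predictions and the labels. They found empirically that accuracy improves when the data are divided into *replications*, with labels shuffled only within each one. Replication $r$ has an input matrix $\boldsymbol x_r\in\mathbb R^{m_r\times d}$ and labels

$$y_r=\boldsymbol\pi_r\boldsymbol x_rw_0+e_r,\qquad r=1,\dots,R. \tag{1}$$

The $\boldsymbol\pi_r$ are uniformly random permutation matrices and $e_r\sim N(0,\sigma^2I)$, all independent.

The replications in [1] come from dividing a dataset at random, and the authors suggest that deliberately different replications should do better. This leads to a question that seems not to have been asked: what is the best that *any* choice of replications can achieve?

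**Example: Aptamer Libraries.** In the application considered in [1], a cell sorter returns one histogram of binding affinities per run. The experimenter decides which sequences enter each run. With $d$ runs, the $d$ histogram means can determine the weights. With fewer runs, some weights must be read from the shapes of the histograms, which noise obscures.

We show that the cost of having few runs is governed by one integer $K$, the highest order of self-moment that has to be used. Counting equations suggests $K=\lceil d/R\rceil$. This is correct for randomized and adaptive designs. Deterministic designs need almost twice that order, and random splitting leaves the order where it was for $R=1$.

Section 2 states the result and constructs optimal designs and estimators. Section 3 gives the matching lower bounds, and Section 4 works through examples. Sections 5 and 6 discuss the results and conclude. All proofs are in Appendix A.

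**Related Work.** Without noise, $2d$ generic rows determine every weight vector [2], while $d+1$ Gaussian rows determine any single one [3]. The first $d$ self-moment equations generically have at most $d!$ solutions [4], and one more equation isolates the solution for generic data [5]. These results do not give error rates.

With noise, earlier work treats the feature distribution as given. Hsu, Shi and Sun [3] prove lower bounds for Gaussian and uniform features. Azadkia and Balabdaoui [6] prove asymptotic normality assuming identifiability, which is itself only partly understood [7]. For Gaussian features, unit-norm weights and slowly growing $d$, Gong, Wu and Xu [8] show that estimation breaks down at $\sigma^2\asymp1/(d\log d)$. Our lower bounds hold for all bounded designs, and our designs meet them at every noise level. We know of no earlier minimax rate over designs, even for $R=1$.

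The principle that the first informative moment sets the high-noise rate comes from work on mixtures and multi-reference alignment [9, 10, 11]. Our Hermite calculations follow [10], and we pass from shuffled to independent labels using a theorem of Han and Niles-Weed [12]. Our contribution is to determine the best achievable moment order under each way of designing the experiment.

## 2 Designs for Shuffled Regression

Throughout, $d\ge2$, the noise level $\sigma>0$ is known, $m_r\ge1$ and $\sum_rm_r\le n$. Every row has Euclidean norm at most $\sqrt d$, which permits all features in $[-1,1]$. Bold letters denote matrices, and

$$k=\lceil d/R\rceil .$$

We compare four protocols and attach an order $K$ to each.

| Protocol | How the inputs are chosen | $K$ |
|---|---|---|
| Split | A deterministic pool of $n$ rows is divided uniformly at random into $R$ groups of prescribed sizes | $2d-1$ |
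| Fixed | $\boldsymbol x_1,\dots,\boldsymbol x_R$ are deterministic | $2k-1$ |
| Randomized | $\boldsymbol x_1,\dots,\boldsymbol x_R$ depend on a random seed | $k$ |
| Adaptive | $\boldsymbol x_r$, including its size, depends on a seed and on $y_1,\dots,y_{r-1}$ | $k$ |

The estimator sees the seed, the matrices and the labels, and all rules are Borel. For $\Theta\subseteq\mathbb R^d$, let $\mathcal E(\Theta)$ be the infimum of those $\epsilon$ for which some design in the protocol and some estimator satisfy

$$\Pr(|\hat w-w_0|\le\epsilon)\ge0.9\quad\text{for every }w_0\in\Theta.$$

To describe signals of strength $s$, put $\Theta_s=\{w:s/2\le|w|\le2s\}$.

**Theorem 1.** *There is an absolute constant $A$ such that, in each protocol, for all $n\ge\max\{RA^d,d^K\}$ and all $s,\sigma>0$,*

$$\mathcal E(\Theta_s)\asymp\min\left\{s,\ \frac{\sigma}{\sqrt n}\Big(1+\frac\sigma s\Big)^{K-1}\right\}, \tag{2}$$

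$$\mathcal E(\mathbb R^d)\asymp\sigma\,n^{-1/(2K)}. \tag{3}$$

*The implied constants depend only on $d$ and $R$. For split and fixed designs, those in (3) depend only on $R$.*

Ordinary regression corresponds to $K=1$. When $s\le\sigma$, (2) says that a small fixed relative error requires on the order of $(\sigma/s)^{2K}$ labels.

### 2.1 Prescribing the Self-Moments

For a matrix with rows $x_1,\dots,x_m$ and labels $y_1,\dots,y_m$, define

$$M_j(w)=\frac1m\sum_i(x_iw)^j,\qquad N_j=\frac1m\sum_i\sigma^jH_j(y_i/\sigma),$$

where $H_j$ is the monic Hermite polynomial for the standard Gaussian. We write $M_{r,j}$ and $N_{r,j}$ for replication $r$. The statistic $N_j$ ignores the order of the labels and has mean $M_j(w_0)$. The equations $M_j(w)=N_j$ are the noise-adjusted self-moment equations of [1], in triangularly equivalent form.

Our designs make each of these equations report one coordinate. A *probe* of order $j$ is either the zero polynomial or one of

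$$|w|^{j-1}w_i\quad(j\text{ odd}),\qquad\qquad |w|^{j-2}w_1w_i\quad(j\text{ even},\ i\ne1).$$

Below, $e^{O(d)}$ denotes a number between $C^{-d}$ and $C^d$ for an absolute constant $C$.

**Lemma 1.** *Let $K\le2d$ and choose probes $q_1,\dots,q_K$. For every $m\ge m_0$, where $m_0=e^{O(d)}$, there are $m$ rows of norm at most $\sqrt d$ such that, for all $w$,*

$$M_j(w)=\alpha_j|w|^j+\beta_jq_j(w)\quad(1\le j\le K),\qquad M_{2p}(w)\le2^{p+1}p!\,|w|^{2p}\quad(0\le p\le K).$$

*The constants are explicit and do not depend on the probes. They satisfy $\beta_j=e^{O(d)}\sqrt{j!}$, with $\alpha_j=0$ for odd $j$ and $\alpha_j=e^{O(d)}\sqrt{j!}$ for even $j$.*

We apply the lemma to each replication with $m=\lfloor n/R\rfloor$. A pair $(r,j)$ is called a *slot*. Unused slots receive the zero probe.

### 2.2 A Fixed Design

There are $Rk\ge d$ slots with $j$ odd and $j\le2k-1$. Give each coordinate $i$ its own such slot $(r_i,j_i)$, with probe $|w|^{j_i-1}w_i$.

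> **Algorithm 1.** Compute $p_i=N_{r_i,j_i}/\beta_{j_i}$. If $p=0$, return $0$. Otherwise find the unique $\hat\rho>0$ with $\sum_ip_i^2\hat\rho^{-2j_i}=1$, and return $\hat w_i=p_i\hat\rho^{\,1-j_i}$.

For the split protocol, take the pool to be this design with $R=1$, and merge the labels of all replications.

### 2.3 A Randomized Design

If $k=1$, use the fixed design. Otherwise, give the coordinates distinct slots with $j_i\le k$. Coordinate 1 gets slot $(1,1)$ and probe $w_1$. Coordinate 2 gets slot $(1,2)$ and the zero probe, so this slot measures the norm. Each $i\ge3$ gets the probe of order $j_i$ with index $i$.

Now multiply every input matrix on the right by $\boldsymbol{T}\boldsymbol{U}$, where $\boldsymbol U$ is a single uniformly random orthogonal matrix and

$$\boldsymbol Tz=\tfrac12\big(z_1,\ z_1+z_2/100,\ z_3,\dots,z_d\big).$$

Since $\|\boldsymbol T\|\le1$, the rows remain admissible. The labels are those of the original design with weights $v=\boldsymbol{TU}w_0$. With high probability $v_1$ is not small, so even probes can be used, and $v_2$ has the sign of $v_1$, so it can be recovered from the norm.

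> **Algorithm 2.** Set $\hat\rho=(N_{1,2}/\alpha_2)^{1/2}$ and $\hat v_1=N_{1,1}/\beta_1$. For $i\ge3$, writing $j=j_i$, set
> $$\hat v_i=\frac{N_{r_i,j}}{\beta_j\hat\rho^{\,j-1}}\quad(j\text{ odd}),\qquad \hat v_i=\frac{N_{r_i,j}-\alpha_j\hat\rho^{\,j}}{\beta_j\hat\rho^{\,j-2}\hat v_1}\quad(j\text{ even}).$$
> Set $\hat v_2=\operatorname{sign}(\hat v_1)\big(\hat\rho^2-\sum_{i\ne2}\hat v_i^2\big)^{1/2}$. If any step is undefined, set $\hat v=0$. Return $\hat w=(\boldsymbol{TU})^{-1}\hat v$.

**Theorem 2.** *There are an absolute constant $A$ and a constant $C_R$ depending only on $R$ with the following property. If $n\ge RA^d$, then for each design above and every $w_0$, with probability at least $0.9$,*

$$|\hat w-w_0|\le\min\left\{A^d\sigma\sqrt{\frac Rn}\Big(1+\frac{\sigma}{|w_0|}\Big)^{K-1},\ C_R\,\sigma n^{-1/(2K)}\right\}.$$

*The first term is omitted when $w_0=0$.*

Neither the designs nor the algorithms use the signal strength. The moments take $O(nK)$ operations to compute, and no non-convex search is needed.

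## 3 Limits of Every Design

The lower bounds concern the high-noise regime. For a sufficiently small $c=c(R)>0$, assume and define

$$s\le\frac{c\,\sigma}{\sqrt d},\qquad t=\min\left\{\frac s2,\ c^K\frac{\sigma}{\sqrt n}\Big(\frac\sigma s\Big)^{K-1}\right\}. \tag{4}$$

### 3.1 Fixed and Split Designs

Algorithm 1 discards all even moments. The next lemma shows that no fixed design could lower the order by using them.

**Lemma 2.** *For any matrices $\boldsymbol x_1,\dots,\boldsymbol x_R$ and any $s,t>0$, there are unit vectors $u_1,u_2$ such that $w_\pm=su_1\pm tu_2$ satisfy*

$$M_{r,j}(w_+)=M_{r,j}(w_-)\qquad\text{for all }r\le R,\ j\le2k-2.$$

The usual Borsuk–Ulam theorem gives a pair $\pm w$ with this property. Lemma 2 gives a pair at every prescribed separation, so the difficulty goes beyond the sign of $w_0$.

**Theorem 3.** *Under (4), the split and fixed protocols have $\mathcal E(\Theta_s)\ge t$.*

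### 3.2 Randomized and Adaptive Designs

The moments of order below $k$ provide $R(k-1)\le d-1$ real numbers. This count does not by itself prove a lower bound: $O(\log d)$ adaptively chosen *continuous* measurements can locate a vector to any accuracy [13]. We need to use the fact that moments are polynomials of bounded degree.

Let $F:\mathbb R^p\times(0,1)^d\to\mathbb R$ be semialgebraic, not necessarily continuous. A *strategy with $q$ queries* receives answers $z_l=F(\theta_l,w)$ for $l=1,\dots,q$, where $\theta_l$ is a Borel function of the earlier answers. It then outputs a Borel function $\hat w$ of all the answers.

**Lemma 3.** *There is a constant $C_F$ such that every strategy with $d-1$ queries satisfies, for every $\epsilon>0$,*

$$\operatorname{vol}\{w\in(0,1)^d:|\hat w-w|_\infty\le\epsilon\}\le C_F\,\epsilon.$$

**Theorem 4.** *Under (4), the randomized and adaptive protocols have $\mathcal E(\Theta_s)\ge c't$, where $c'>0$ depends only on $d$ and $R$.*

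## 4 Worked Examples

For $d=2$ and $R=1$, it is observed in [1] that the first two self-moment equations generally have two solutions. Lemma 2 is elementary in this case: take $u_2$ orthogonal to the mean row and $u_1$ orthogonal to $\boldsymbol x^\top\boldsymbol xu_2$. A fixed design must therefore use the third moment, and its best rate is $n^{-1/6}$. The randomized design arranges that a solution specified in advance is usually the right one, and achieves $n^{-1/4}$.

The table evaluates (3) at several sizes that occur in the experiments of [1].

| $d$ | $R$ | Split | Fixed | Randomized or adaptive |
|---|---|---|---|---|
| 2 | 2 | $n^{-1/6}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| 7 | 1 | $n^{-1/26}$ | $n^{-1/26}$ | $n^{-1/14}$ |
| 7 | 2 | $n^{-1/26}$ | $n^{-1/14}$ | $n^{-1/8}$ |
| 7 | 4 | $n^{-1/26}$ | $n^{-1/6}$ | $n^{-1/4}$ |

## 5 Discussion

Theorem 1 confirms and quantifies the suggestion in [1]. Designed replications divide the exponent of the sample complexity by roughly $R$, while random splitting leaves it unchanged. This is compatible with the gains from random splitting reported there, which concern particular datasets and sample sizes.

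The same paper asks whether other order-invariant estimators could improve on its own. When the design is optimized too, $d$ noise-adjusted self-moments are rate-optimal among all estimators.

The results have some limitations. We measure error at a fixed confidence level and make no claim about mean squared error. The rows in Lemma 1 come from a fixed-point argument, and their minimum number is exponential in $d$. We also do not determine how the constant in Theorem 4 depends on $d$.

## 6 Conclusion

With optimally designed replications, shuffling multiplies the error of linear regression by a factor of order $(1+\sigma/s)^{K-1}$, until the error reaches the size of the signal. The order $K$ is $2\lceil d/R\rceil-1$ for deterministic designs. One random rotation lowers it to $\lceil d/R\rceil$, and no adaptive experiment can lower it further.

## References

[1] A. Abid, A. Poon, J. Zou. Linear regression with shuffled labels. arXiv:1705.01342, 2017.

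[2] J. Unnikrishnan, S. Haghighatshoar, M. Vetterli. Unlabeled sensing with random linear measurements. *IEEE Trans. Inf. Theory* 64, 2018.

[3] D. Hsu, K. Shi, X. Sun. Linear regression without correspondence. *NeurIPS*, 2017.

[4] M. Tsakiris, L. Peng, A. Conca, L. Kneip, Y. Shi, H. Choi. An algebraic-geometric approach for linear regression without correspondences. arXiv:1810.05440.

[5] H. Liang, J. Lu, M. Tsakiris, L. Zhi. A field-theoretic view of unlabeled sensing. arXiv:2303.01175.

[6] M. Azadkia, F. Balabdaoui. Linear regression with unmatched data: a deconvolution perspective. *JMLR* 25, 2024.

[7] F. Balabdaoui, M. Slawski, J. Steffani. Identifiability in unlinked linear regression: some results and open problems. arXiv:2507.14986.

[8] S. Gong, Y. Wu, J. Xu. The broken-sample problem revisited II: detecting hidden linear dependencies. arXiv:2611.29186, 2026.

[9] P. Heinrich, J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46, 2018.

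[10] Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 2020.

[11] A. Bandeira, J. Niles-Weed, P. Rigollet. Optimal rates of estimation for multi-reference alignment. *Math. Stat. Learn.* 2, 2019.

[12] Y. Han, J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, version of September 2024.

[13] D. Krieg, E. Novak, M. Ullrich. How many continuous measurements are needed to learn a vector? arXiv:2412.06468.

[14] D. Kane. Small designs for path-connected spaces and path-connected homogeneous spaces. *Trans. AMS* 367, 2015.

[15] J. Milnor, J. Stasheff. *Characteristic Classes*. Princeton, 1974.

[16] E. Ramos. Equipartition of mass distributions by hyperplanes. *Discrete Comput. Geom.* 15, 1996.

[17] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge, 1998.

[18] K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48, 1998.

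## Appendix A: Proofs of the Theorems

### A.1 Proof of Theorem 1

The upper bounds follow from Theorem 2 and from the estimator $\hat w=0$, whose error on $\Theta_s$ is at most $2s$. A randomized design is also an adaptive one.

For $s\le c\sigma/\sqrt d$, Theorems 3 and 4 give the lower bound in (2). For larger $s$, the factor $(1+\sigma/s)^{K-1}$ is bounded in terms of $d$ and $R$. In that case, compare the weights $(s\pm h,0,\dots,0)$ with $h=\min\{s/2,\sigma/(4\sqrt{dn})\}$. Even if the permutations are revealed, the chain rule bounds the Kullback–Leibler divergence of any adaptive experiment by $nd(2h)^2/(2\sigma^2)\le1/8$. The total variation distance is then at most $1/4$. Accuracy better than $h$ at both points would force it to be at least $0.8$, so $\mathcal E(\Theta_s)\ge h$.

For (3), take $s=c\sigma n^{-1/(2K)}$. Since $n\ge d^K$, condition (4) holds with $t=s/2$. Theorems 3 and 4 give the lower bound with the stated dependence of the constants. ∎

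### A.2 Proof of Theorem 2

We use Lemma 1, which is proved at the end of this subsection.

**Accuracy of the moments.** Consider a design from Lemma 1 and weights $w$ of norm $\rho$. For $Z\sim N(0,1)$,

$$\sigma^jH_j(\mu/\sigma+Z)=\sum_{l=0}^j\binom jl\mu^{j-l}\sigma^lH_l(Z),$$

and the $H_l(Z)$ are orthogonal with second moments $l!$. Hence $\mathrm EN_j=M_j(w)$ and

$$\operatorname{Var}N_j=\frac1m\sum_{l=1}^j\binom jl^2l!\,\sigma^{2l}M_{2(j-l)}(w)\le\frac{2^{2j+1}j!}{m}\,\sigma^2(\sigma+\rho)^{2j-2}.$$

By Chebyshev's inequality, with probability at least $0.95$, all $d$ slots in use satisfy

$$\frac{|N_{r,j}-M_{r,j}(w)|}{\sqrt{j!}}\le e^{O(d)}\frac{\sigma(\sigma+\rho)^{j-1}}{\sqrt m}. \tag{5}$$

Let $\delta=A_0^d/\sqrt m$ for a sufficiently large absolute constant $A_0$. Choosing $A$ large ensures that $\delta\le1$ and $m\ge m_0$. Since $K\ge d/R$ and $m\ge n/(2R)$,

$$\delta^{1/K}\le A_0^R\sqrt{2R}\;n^{-1/(2K)}. \tag{6}$$

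**Algorithm 1.** Put $P_i(w)=|w|^{j_i-1}w_i$. The output satisfies $P(\hat w)=p$. We claim that, whenever $\lambda=\max\{|w|,|w'|\}>0$,

$$|w-w'|\le K\Big(\sum_i\lambda^{2-2j_i}\big(P_i(w)-P_i(w')\big)^2\Big)^{1/2}. \tag{7}$$

By symmetry and homogeneity, assume $|w|=1\ge|w'|$, and let $D=|P(w)-P(w')|$. We have $P(w)=w$ and $|P(w')|\le|w'|$, so $1-|w'|\le D$. Consequently,

$$|w'-P(w')|\le1-|w'|^{K-1}\le(K-1)D.$$

The triangle inequality proves (7).

Apply (7) to $\hat w$ and $w_0$. On the event (5), it gives

$$|\hat w-w_0|\le\delta\sigma\max\{1,\sigma/\lambda\}^{K-1}.$$

Since $\lambda\ge|w_0|$, the first bound of the theorem follows. If $\lambda\ge\sigma\delta^{1/K}$, the display bounds the error by $\sigma\delta^{1/K}$. Otherwise the error is at most $2\lambda\le2\sigma\delta^{1/K}$. Now (6) gives the second bound. The split protocol follows from the case $R=1$.

**Algorithm 2.** Here $K=k\ge2$. For $w_0\ne0$, the vector $z=\boldsymbol Uw_0$ is uniform on a sphere, so

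$$\Pr(|z_2|>50|z_1|)=\tfrac2\pi\arctan\tfrac1{50}<0.02,\qquad \Pr\Big(|z_1|<\frac{|w_0|}{100\sqrt d}\Big)\le0.01.$$

Thus, with probability at least $0.9$, (5) holds for the weights $v$, and also

$$|v_1|\ge|v|/(200\sqrt d),\qquad v_2/v_1\ge1/2. \tag{8}$$

The algorithm is scale-equivariant, so rescale the weights and noise until $|v|=1$. Let $\xi$ be the largest left side of (5), and let $A_1$ be a sufficiently large absolute constant.

Suppose first that $\xi\le A_1^{-d}$. Then $\hat v_1$ and the powers $\hat\rho^{\pm j}$, $j\le K$, are within $e^{O(d)}\xi$ of their true values. By (8) and the bounds on $\alpha_j$ and $\beta_j$, so is each $\hat v_i$ with $i\ge3$. The last radicand is therefore within $e^{O(d)}\xi$ of $v_2^2\ge1/(160000d)$, and $\hat v_1$ has the sign of $v_2$. Every step is defined, and $|\hat v-v|\le e^{O(d)}\xi$.

Suppose next that $\xi>A_1^{-d}$. By construction, we always have

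$$|\hat v|^2\le\max\{N_{1,2}/\alpha_2,\,0\}. \tag{9}$$

So $|\hat v-v|\le2+e^{O(d)}\xi$, which is again at most $e^{O(d)}\xi$. Undoing the scaling gives, in both cases,

$$|\hat v-v|\le\delta\sigma\max\{1,\sigma/|v|\}^{K-1}.$$

Since $\|\boldsymbol T^{-1}\|\le300$, the first bound of the theorem follows.

If $|v|\ge\sigma\delta^{1/K}$, the last display is at most $\sigma\delta^{1/K}$. Otherwise, including when $w_0=0$, (5) and (9) give $|\hat v|^2\le|v|^2+\delta\sigma^2\le2\sigma^2\delta^{2/K}$. In either case $|\hat w-w_0|\le900\,\sigma\delta^{1/K}$, and (6) completes the proof. ∎

#### Proof of Lemma 1

**A distribution with the required moments.** Let $\omega$ be uniform on the unit sphere. Then

$$\mathrm E(\omega\cdot w)^{2l}=\gamma_{2l}|w|^{2l},\qquad\gamma_{2l}=\frac{(2l-1)!!}{d(d+2)\cdots(d+2l-2)}.$$

Differentiating once or twice in $w$ gives

$$\mathrm E\,\omega_i(\omega\cdot w)^j=\gamma_{j+1}|w|^{j-1}w_i\qquad(j\text{ odd}),$$

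$$\mathrm E\,\omega_1\omega_i(\omega\cdot w)^j=\tfrac j{j+1}\gamma_{j+2}|w|^{j-2}w_1w_i\qquad(j\text{ even},\ i\ne1).$$

Thus $\mathrm E\,q_j(\omega)(\omega\cdot w)^j=\gamma_j'q_j(w)$, where $\gamma'_j$ is the coefficient displayed for the parity of $j$.

Let $L_l$ be the orthonormal Legendre polynomials on $[0,1]$. They satisfy $|L_l|\le\sqrt{2l+1}$, and their coefficients are at most $8^l\sqrt{2l+1}$ in absolute value. Write $[\tau^j]L_l$ for the coefficient of $\tau^j$, and put $g_j=\sum_{l=0}^K([\tau^j]L_l)L_l$. Then

$$\int_0^1\tau^lg_j(\tau)\,d\tau=\mathbf 1\{l=j\}\quad(0\le l\le K),\qquad|g_j|\le(K+1)^28^K.$$

Set $\eta^{-1}=2(K+1)^38^K$. Let $\nu$ be the law of $\sqrt d\,\tau\omega$ when $(\tau,\omega)$ has density

$$1+\eta\sum_{j=1}^Kg_j(\tau)q_j(\omega)$$

with respect to the uniform measure on $[0,1]\times S^{d-1}$. This density integrates to one and lies in $[1/2,3/2]$.

The moments of $\nu$ have the required form, with $\beta_j=\eta d^{j/2}\gamma'_j$ and, for even $j$, $\alpha_j=d^{j/2}\gamma_j/(j+1)$. Their sizes follow from

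$$3^{-l}\le\frac{d^l\gamma_{2l}}{(2l-1)!!}\le1\quad(l\le d+1),\qquad \frac1{\sqrt{2l+1}}\le\frac{(2l-1)!!}{\sqrt{(2l)!}}\le1.$$

The moment of order $2p$ is at most $\frac32d^p\gamma_{2p}|w|^{2p}\le2^{p+1}p!|w|^{2p}$.

**Replacing $\nu$ by $m$ rows.** We match all moments through order $2K$ by a version of Kane's fixed-point argument [14]. Let $\Phi=(\Phi_1,\dots,\Phi_J)$ be an $L^2(\nu)$-orthonormal basis of the mean-zero polynomials of degree at most $2K$. Here $J+1=\binom{d+2K}d\le2^{5d}$. Let $B$ be the maximum of $|\Phi|$ on the ball of radius $\sqrt d$.

In the variables $(\tau,\omega)$, these polynomials lie in the tensor product of the spaces of polynomials of degree at most $2K$ on $[0,1]$ and on the sphere. For the uniform measures, the reproducing kernels of these spaces are bounded on the diagonal by $(2K+1)^2$ and, by rotation invariance, $J+1$. Since our density is at least $1/2$,

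$$B^2\le2(2K+1)^2(J+1).$$

For a unit vector $\theta$, the function $f=\theta\cdot\Phi$ satisfies $1=\mathrm Ef^2\le B\,\mathrm E|f|\le2B\max f$. So the convex hull of the values of $\Phi$ contains the centered ball of radius $1/(2B)$. We may therefore choose finitely many admissible points $a_l$ such that the convex hull of the $\Phi(a_l)$ contains the centered closed ball $\mathcal B$ of radius $1/(4B)$.

Triangulating this polytope gives a continuous probability vector $\lambda(z)$, for $z\in\mathcal B$, with at most $J+1$ nonzero entries and $\sum_l\lambda_l(z)\Phi(a_l)=z$. Let $X_z$ be the step function on $[0,1]$ taking the values $a_l$ on consecutive intervals of lengths $\lambda_l(z)$. Let $x_i(z)$ be its average over $[(i-1)/m,i/m]$. These rows are admissible and continuous in $z$.

The function $X_z$ has at most $J$ jumps. Hence $G(z)=\frac1m\sum_i\Phi(x_i(z))$ satisfies $|G(z)-z|\le2BJ/m$. For $m\ge8B^2J=e^{O(d)}$, the map $z\mapsto z-G(z)$ sends $\mathcal B$ into itself. Brouwer's theorem gives a point with $G(z)=0$, and the corresponding rows have the required moments. ∎

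### A.3 Proof of Theorem 3

We use Lemma 2 and the following comparison, both proved below. Let $\mathbb P_\mu$ be the law of a uniformly shuffled copy of $\mu\in\mathbb R^m$ plus standard Gaussian noise. In this subsection, $C$ denotes absolute constants.

**Lemma 4.** *Let $\mu,\mu'\in[-a,a]^m$ with $a\le1/4$, and put $\Delta_j=\frac1m\sum_i(\mu_i^j-\mu_i'^{\,j})$. Then*

$$\mathrm{TV}(\mathbb P_\mu,\mathbb P_{\mu'})\le Ca^2+C\sqrt m\sum_{j\ge1}\frac{3^{j/2}}{\sqrt{j!}}|\Delta_j|.$$

Assume (4) for any $K\ge d/R$. Take $w,w'\in\Theta_s$ with $|w-w'|\le2t$, and an admissible matrix $\boldsymbol x$ with $m\le n$ rows. Apply Lemma 4 to $\mu=\boldsymbol xw/\sigma$ and $\mu'=\boldsymbol xw'/\sigma$, and put

$$a=2s\sqrt d/\sigma\le2c,\qquad b=2t\sqrt d/\sigma\le c.$$

Each summand of $\Delta_j$ is at most $ja^{j-1}b$ in absolute value. Using $j3^{j/2}\le4^j$ and $j!\ge K!(j-K)!$, the terms with $j\ge K$ contribute at most

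$$C\sqrt n\,ba^{K-1}\frac{4^K}{\sqrt{K!}}\le C\frac{(8c\sqrt d)^K}{\sqrt{K!}}\le C\big(8c\sqrt{eR}\big)^K.$$

For sufficiently small $c=c(R)$, we conclude that

$$\mathrm{TV}(\mathbb P_\mu,\mathbb P_{\mu'})\le\frac1{8R}+C\sqrt m\sum_{j<K}\frac{3^{j/2}}{\sqrt{j!}}|\Delta_j|. \tag{10}$$

**Fixed designs.** Take $w_\pm$ from Lemma 2. They lie in $\Theta_s$ and are $2t$ apart. The sum in (10) vanishes in every replication, so the two laws of the full data are within $1/8$ in total variation.

**Split designs.** Apply Lemma 2 with $R=1$ to the pool. For $j<2d-1$, the value of $\Delta_j$ in a replication is the mean of a sample, drawn without replacement, from a population of mean zero. Hence $\mathrm E|\Delta_j|\le ja^{j-1}b/\sqrt m$. The expectation of the last term in (10) is at most $Cb$, which is at most $1/(8R)$ for small $c$. The partition has the same law under both weights, so averaging over it bounds the total variation distance of the full data by $1/4$.

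In either case, accuracy $\epsilon<t$ with probability $0.9$ at both $w_+$ and $w_-$ would force a distance of at least $0.8$. ∎

#### Proof of Lemma 2

We use the characteristic-class argument of Hopf and Stiefel. See [15] for the facts used and [16] for Borsuk–Ulam theorems on products of spheres. There is nothing to prove if $k=1$. Otherwise let $\ell=R(k-1)\le d-1$, and define on $S^{d-1}\times S^{d-1}$

$$D_{r,j}(u_1,u_2)=M_{r,j}(su_1+tu_2)-M_{r,j}(su_1-tu_2).$$

Every $D_{r,j}$ is odd in $u_2$. By homogeneity, it is even in $u_1$ for odd $j$ and odd in $u_1$ for even $j$. Among the slots with $j\le2k-2$, there are $\ell$ of each kind.

Let $\mathcal L_1,\mathcal L_2$ be the tautological line bundles of the two factors of $\mathbb{RP}^{d-1}\times\mathbb{RP}^{d-1}$. The functions $D_{r,j}$ together define a continuous section of

$$\mathcal L_2^{\oplus\ell}\oplus(\mathcal L_1\otimes\mathcal L_2)^{\oplus\ell}.$$

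The mod 2 cohomology ring of the base is $\mathbb F_2[\zeta_1,\zeta_2]/(\zeta_1^d,\zeta_2^d)$, and the top Stiefel–Whitney class of this bundle is $\zeta_2^\ell(\zeta_1+\zeta_2)^\ell$. It contains $\zeta_1^\ell\zeta_2^\ell$ with coefficient one, so it is nonzero because $\ell<d$. A bundle with a nowhere-zero section has zero top class. The $D_{r,j}$ therefore have a common zero. ∎

#### Proof of Lemma 4

Let $\varphi$ be the standard normal density and $f_\mu(y)=\frac1m\sum_i\varphi(y-\mu_i)$.

We use [12, Theorem 1.2(1)] in the following form. If $\chi^2(P_i\|P_{i'})\le D$ for all $i,i'$, then the uniformly permuted product of $P_1,\dots,P_m$ has $\chi^2$-divergence at most $10\sum_{l=2}^mD^l$ from $(\frac1m\sum_iP_i)^{\otimes m}$. (The theorem is stated with the $\chi^2$ capacity, which is at most $D$.) Here we may take $D=e^{4a^2}-1\le5a^2<1/2$. Therefore

$$\mathrm{TV}(\mathbb P_\mu,f_\mu^{\otimes m})\le Ca^2,$$

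and likewise for $\mu'$.

The Hermite generating function gives $f_\mu-f_{\mu'}=\varphi h$, with $h=\sum_{j\ge1}\Delta_jH_j/j!$. Also $f_{\mu'}(y)\ge\varphi(y)e^{-|y|-1}$. By Cauchy–Schwarz,

$$\chi^2(f_\mu\|f_{\mu'})\le\mathrm E\big[h(Z)^2e^{|Z|+1}\big]\le C\|h(Z)\|_4^2.$$

Gaussian hypercontractivity gives $\|H_j(Z)\|_4\le3^{j/2}\sqrt{j!}$, so $\|h(Z)\|_4\le\sum_j3^{j/2}|\Delta_j|/\sqrt{j!}$. Finally, Pinsker's inequality gives $\mathrm{TV}(f_\mu^{\otimes m},f_{\mu'}^{\otimes m})^2\le m\chi^2(f_\mu\|f_{\mu'})/2$. The triangle inequality completes the proof. ∎

### A.4 Proof of Theorem 4

It suffices to treat adaptive designs. Let $Q=(s,0,\dots,0)+[0,t/\sqrt d]^d$, a cube of diameter $t$ inside $\Theta_s$. For a matrix $\boldsymbol x$, write $M_{\boldsymbol x}=(M_1,\dots,M_{k-1})$. Let $\psi(\boldsymbol x,z)$ be the lexicographically smallest $w\in Q$ with $M_{\boldsymbol x}(w)=z$, or a fixed corner if there is none. For each matrix size this map is semialgebraic, hence Borel.

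Define a surrogate experiment in which the labels of replication $r$ are generated with weights $\psi(\boldsymbol x_r,M_{\boldsymbol x_r}(w_0))$ in place of $w_0$. For $w_0\in Q$, these two weight vectors are within distance $t$ and have the same moments of order below $k$. By (10), the conditional laws of $y_r$ given any history are within $1/(8R)$. Coupling one replication at a time shows that the real and surrogate experiments are within $1/8$.

Now draw $w_0$ uniformly from $Q$. Draw in advance the seed, and a permutation and noise vector for each replication and each possible size. Conditionally on these, the surrogate experiment uses $w_0$ only through $R(k-1)\le d-1$ adaptively chosen polynomials of degree less than $k$. Such polynomials form one semialgebraic family, parametrized by their coefficients.

After rescaling $Q$ and adding dummy queries if necessary, Lemma 3 bounds the surrogate probability of error at most $\epsilon$ by $C_{d,k}\,\epsilon/t$. Any accuracy $\epsilon$ achievable in the real experiment therefore satisfies $0.9\le1/8+C_{d,k}\,\epsilon/t$. ∎

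#### Proof of Lemma 3

We use standard properties of semialgebraic sets and functions [17]: generic differentiability, cylindrical cell decomposition, semialgebraic choice, and the monotonicity theorem with a uniformly bounded number of pieces in a family. The curve of nearly minimal gradients used below is borrowed from Kurdyka [18]. All constants depend only on $F$.

We argue by induction on $d$, starting at $d=1$. In that case there are no queries, and the volume is at most $2\epsilon$. For $d>1$, let $S$ be the set whose volume is to be bounded, and let $f=F(\theta_1,\cdot)$ be the first query.

Consider the pairs $(\theta,w)$ for which $F(\theta,\cdot)$ is $C^1$ near $w$. Let $\Omega_0$ consist of those where its gradient vanishes. For $1\le i\le d$, let $\Omega_i$ consist of those where its $i$th partial derivative is nonzero and largest in absolute value. Decompose each of these sets into cylindrical cells, ordering $\theta$ first and, for $i\ge1$, $w_i$ last.

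The open fibers of these cells over $\theta_1$ cover $(0,1)^d$ up to a null set, and their number is bounded. It suffices to bound $\operatorname{vol}(S\cap V)$ for one such fiber $V$, which is connected.

**Case 1: $V$ comes from $\Omega_0$.** Then $f$ is constant on $V$, so on $V$ the strategy agrees with one that makes $d-2$ queries. Fix $w_d$, regard it as an additional parameter of the family, and apply the induction hypothesis to the other coordinates. Integrating over $w_d$ gives $\operatorname{vol}(S\cap V)\le C\epsilon$.

**Case 2: $V$ comes from $\Omega_i$ with $i\ge1$.** Say $i=d$, and write $w=(w',w_d)$. Each line in the last coordinate direction meets $V$ in an interval, on which $f$ is strictly monotone. So $w\mapsto(w',f(w))$ is a diffeomorphism of $V$ onto its image. Write its inverse as $(w',z)\mapsto(w',g_z(w'))$, and set $g_z(w')=1/2$ outside that image.

The functions $w'\mapsto F(\theta,w',g_z(w'))$ form a semialgebraic family with parameters $(\theta,\theta_1,z)$. After the first answer $z$, the remainder of the strategy makes $d-2$ queries from this family. By induction, the projection $S_z$ of $S\cap V\cap\{f=z\}$ to the $w'$ coordinates has volume at most $C\epsilon$.

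Put $\kappa(z)=\inf\{|\nabla f(w)|:w\in V,\ f(w)=z\}$. Since $|\partial_df|\ge|\nabla f|/\sqrt d$ on $V$, a change of variables gives

$$\operatorname{vol}(S\cap V)=\int_{f(V)}\int_{S_z}\frac{dw'\,dz}{|\partial_df(w',g_z(w'))|}\le C\sqrt d\,\epsilon\int_{f(V)}\frac{dz}{\kappa(z)}.$$

It remains to bound the last integral uniformly in $\theta_1$. For $\lambda>0$, choose $\Gamma(z)\in V$, semialgebraically in $(\theta_1,\lambda,z)$, so that

$$f(\Gamma(z))=z,\qquad|\nabla f(\Gamma(z))|\le\kappa(z)+\lambda.$$

Apart from finitely many points, $f(V)$ is a union of boundedly many intervals on which $\Gamma$ is $C^1$ with monotone coordinates. As $\Gamma$ stays in the unit cube, $\int|\Gamma'|\le C$, uniformly in $\theta_1$ and $\lambda$. Differentiating $f(\Gamma(z))=z$ gives $1\le(\kappa(z)+\lambda)|\Gamma'(z)|$. Hence

$$\int_{f(V)}\frac{dz}{\kappa(z)+\lambda}\le C.$$

Letting $\lambda\downarrow0$ and applying monotone convergence completes the induction. ∎
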